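\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Phase Drift: A field-of-view limit for amplitude and likelihood fitting in ptychography with generic probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large a field of view can be reconstructed by minimizing the amplitude loss of Accelerated Wirtinger Flow (AWF), or the Poisson negative log-likelihood. We take a fixed known probe, an overlapping raster scan, an oversampled detector, and a stationary ergodic specimen satisfying local nondegeneracy conditions. The data carry photon noise or zero-mean probe misalignment of level $\sigma\to0$. We prove that on an $n\times n$ field with $n\gtrsim\sigma^{-2}$ the global minimizer acquires a spurious phase gradient $\sigma^2\kappa$, where $\kappa$ is a deterministic vector. Under photon noise, $\kappa\neq0$ for almost every probe, both for every sufficiently weak specimen and for almost every periodic one. In these cases, as the dose $D$ grows, the reconstruction is consistent if and only if $D/n\to\infty$, and it is asymptotically orthogonal to the true image if $D/n\to0$. A different estimator needs only $D/\log n\to\infty$.
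\end{abstract}

\section{Introduction}

Ptychography is attractive for nanoscale imaging because its field of view is not tied to the size of the beam. A larger specimen seems to call only for a longer scan. This has made the method a candidate for inspecting integrated circuits \cite{holler}, and Xu et al.\ \cite{awf} motivate their Accelerated Wirtinger Flow (AWF) algorithm by images with about $10^{12}$ pixels.

Most reconstruction methods fit an image to the data by minimizing a cost. Examples are maximum-likelihood refinement \cite{thibault}, Wirtinger Flow \cite{wf} and its low-dose variants \cite{diederichs}, and the Ptychographic Iterative Engine, which is a stochastic gradient method for the same amplitude loss as AWF \cite{melnyk}. The available theory includes convergence to stationarity \cite{awf,melnyk,diederichs}, local convergence for exact data \cite{chen}, and noise bounds for lifted linear methods \cite{iwen,preskitt}. Sensitivity to adversarial noise is known to grow with the field of view \cite{merhi}. For photon noise, bias and variance have been studied at a fixed image size \cite{godard,wei}.

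This leaves open whether the minimizer is still a good image when the field is very large. Xu et al.\ justify the amplitude loss as an approximate likelihood, and their simulations show robustness to photon noise and to random probe misalignment. Linearization suggests that this robustness should persist, since integrating independent errors over an $n\times n$ grid increases their variance only by a factor $\log n$ \cite{fried}.

In this paper we show that it need not persist, and we find where it ends. We work with small noise of level $\sigma$, a fixed known probe, and the nondegenerate, statistically homogeneous specimens of Section~\ref{sec:model}. The minimizer has a bias $\sigma^2\kappa$ in its phase \emph{gradient}. This bias is negligible within one probe, but it accumulates across the field. When $\kappa\ne0$, the error tends to zero for $n\ll\sigma^{-2}$ and to its largest possible value for $n\gg\sigma^{-2}$, and we compute it in between. Under photon noise we prove $\kappa\neq0$ for almost every probe, for all sufficiently weak specimens and almost all periodic ones. We also prove that $\kappa\ne0$ under misalignment of a generic smooth probe. All of this holds for the exact Poisson likelihood as well. The failure belongs to the estimator: it needs a dose larger than the width of the field, while a dose larger than the logarithm of the width is enough for another method.

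Several older ideas are involved. Likelihood methods can fail when the number of parameters grows \cite{neyman}, and second-order bias in a model of fixed dimension is classical \cite{cox,box}. Here the dimension grows at an arbitrary rate, and a global minimizer must be compared with images that contain vortices and twin-image domains. We make this comparison by adding a null Lagrangian to the loss, as in work on the Cauchy--Born rule \cite{conti}. We identify $\kappa$ by a cell problem from homogenization \cite{jko}. To our knowledge, neither the drift nor the resulting limit on the field of view has been established before.

\section{Phase retrieval}\label{sec:model}

\subsection{Ptychographic Phase Retrieval}
Fix a scan step $s\ge1$, a window size $w\ge2s$ and a detector size $m\ge2w-1$. The windows are $W_k=sk+\{0,\dots,w-1\}^2$ for $k\in\mathbb Z^2$. The probe $p\in\mathbb C^{W_0}$ is known and has no zero entry. An image $f$ produces the far fields
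\begin{equation}
(A_kf)_\xi=\frac1m\sum_{j\in W_0}p_j\,f_{sk+j}\,e^{-i\xi\cdot j},\qquad \xi\in\frac{2\pi}{m}\{0,\dots,m-1\}^2 .
\end{equation}
We scan a square of at least $2\times2$ positions. Its windows cover a field of $N=n^2$ pixels, and no boundary condition is imposed. The specimen is $f_*$, and $b_k^*=|A_kf_*|$. Put
\[
d_k(f)=\min_{\theta\in\mathbb R}\|f-e^{i\theta}f_*\|_{\ell_2(W_k)},\qquad \varepsilon_k(f)=\big\||A_kf|-b_k^*\big\|_2 .
\]
We call $f_*$ \emph{regular}, with constant $C_*$, if the following conditions hold.
\begin{itemize}
\item[(R1)] All entries of $|f_*|$ and of the $b_k^*$ lie in $[1/C_*,C_*]$.
\item[(R2)] For every image $f$ and all horizontally adjacent $k,k'$, we have $d_k\le C_*(\varepsilon_k+\varepsilon_{k'})$. Moreover $d_k\le C_*\varepsilon_k$ whenever $d_k\le1/C_*$.
\end{itemize}
Thus phase retrieval is stable on the scale of one probe. A \emph{texture} is a random specimen on $\mathbb Z^2$ that is stationary and ergodic under shifts by $s\mathbb Z^2$ and almost surely regular with a fixed constant. A regular periodic specimen becomes a texture after a uniformly random scan shift. Theorem~\ref{thm:generic} shows that regularity is generic among periodic specimens.

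\subsection{Noise and Misalignment}
We consider two models for the measured amplitudes $b_k$, patterned on the two robustness tests in \cite{awf}.

\emph{Photon noise.} The counts $Db_{k,\xi}^2$ are independent Poisson variables with means $D(b^*_{k,\xi})^2$. We call $D$ the dose and set $\sigma^2=1/(4D)$.

\emph{Misalignment.} The probe is sampled from a smooth function on $\mathbb R^2$. Pattern $k$ is recorded without noise, but with the probe values $p(j-\sigma\delta_k)$, $j\in W_0$. The $\delta_k$ are independent and uniform on $\{-1,0,1\}^2$. The reconstruction uses the nominal probe.

In both models, Taylor expansion and (R1) give
\begin{equation}\label{eq:noise}
b_k=b_k^*+\sigma\nu_k+\sigma^2\mu_k .
\end{equation}
Given $f_*$, the $\nu_k$ are independent and centered, with uniformly bounded moments of each order, and the $\mu_k$ are deterministic and bounded. As $\sigma\to0$, the vector $\mu_k$ and the covariance of $\nu_k$ converge uniformly to continuous functions $\bar\mu_k$ and $\bar\Sigma_k$ of $f_*|_{W_k}$. For photon noise,
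\begin{equation}\label{eq:poisson}
\bar\mu_k=-1/(2b_k^*),\qquad \bar\Sigma_k=I .
\end{equation}
Products and quotients of vectors are taken entrywise.

\section{Reconstruction Error: Phase Drift}

\subsection{Formulation as an Optimization Problem}
We study minimizers $\hat f$ of $\cL(f)=\sum_{k,\xi}\ell\big(|A_kf|_\xi,\,b_{k,\xi}\big)$, where
\begin{equation}\label{eq:loss}
\ell(R,b)=(R-b)^2\qquad\text{or}\qquad \ell(R,b)=\tfrac12(R^2-b^2)-b^2\log(R/b).
\end{equation}
The first choice is the cost of AWF. The second is the Poisson negative log-likelihood, up to normalization, with the last term read as $0$ when $b=0$. We measure the error up to a complex factor, as in \cite{awf}:
\begin{equation}\label{eq:err}
\err(f)^2=\min_{c\in\mathbb C}\frac{\|cf-f_*\|^2}{\|f_*\|^2}=1-\frac{|f_*^Hf|^2}{\|f_*\|^2\|f\|^2}.
\end{equation}
The value $1$ means that $f$ is no better than the zero image.

\subsection{The Linear Picture and some New Results}
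To first order in $\sigma$, the error is a centered random field of size at most $\sigma\sqrt{\log n}$. For every regular specimen, Theorem~\ref{thm:small} adds one more term:
\[
\err(\hat f)=O_P\big(\sigma\sqrt{\log n}+\sigma^2n\big).
\]
Our main result, Theorem~\ref{thm:drift}, identifies that term for textures. There is a \emph{drift vector} $\kappa\in\mathbb R^2$, defined by the linear problem \eqref{eq:cell}, such that over distances of order $\sigma^{-2}$
\[
\hat f_j\approx\text{const}\cdot e^{i\sigma^2\kappa\cdot j}f_{*,j}.
\]
If $\sigma\to0$ and $\sigma^2n\to\Lambda<\infty$, then with $\sinc t=(\sin t)/t$,
\begin{equation}\label{eq:law}
\err(\hat f)^2\longrightarrow1-\sinc^2(\Lambda\kappa_1/2)\,\sinc^2(\Lambda\kappa_2/2).
\end{equation}
If $\Lambda=\infty$ and $\kappa\neq0$, the limit is $1$. No upper bound on $n$ is assumed. The result therefore also describes a fixed small noise level on arbitrarily large fields.

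\subsection{From Drift to its Removal}
Linear phase ramps are often subtracted from ptychographic images. This does not remove the drift from a specimen with several textures, because each large region acquires its own ramp (Corollary~\ref{cor:patch}, for the amplitude loss).

For a texture with photon noise and $n=O(D)$, there is a simple remedy in the spirit of the jackknife \cite{quenouille}. Keep each photon with probability $1/2$ and compute a second minimizer $\hat f'$ at dose $D/2$. Its drift is twice as large, so the drift cancels in
\begin{equation}\label{eq:jack}
\hat f\,\sgn(\hat f)\,\overline{\sgn(\hat f')}
\end{equation}
(Corollary~\ref{cor:jack}). Theorem~\ref{thm:log} reduces the bias much further, and reaches mean squared error $O((\log n)/D)$ for every regular specimen. That estimator is a benchmark for the information in the data, and we do not propose it as a practical algorithm.

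\section{Examples}
The following cases concern photon noise, $D\to\infty$ and almost every probe. They follow from the theorems in the Appendix; no simulations are reported.

\emph{An empty field.} Let $f_*=1$. If $n/D\to\infty$, then both estimators become orthogonal to $f_*$, although they recover its magnitude in mean square. The same holds for every stationary ergodic specimen of sufficiently low contrast.

\emph{A periodic layout.} For almost every periodic specimen, of any contrast, both estimators are consistent exactly when $D/n\to\infty$.

\emph{A step absorber.} Let $f_*$ equal $1$ on the left half of the field and $1/2$ on the right half. If $n/D^2\to\infty$, then the minimizer of the amplitude loss has slope $\sigma^2\kappa$ on the left and $4\sigma^2\kappa$ on the right. No single ramp corrects both.

\section{Discussion and Conclusions}
We have shown that, when the drift is nonzero, the usual ptychographic estimators are consistent only on fields of width $o(\sigma^{-2})$. A faster solver does not change this, because the limit is a property of the minimizer. There is no conflict with the experiments of \cite{awf}, which use a few hundred scan positions.

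The analysis has limits. It is asymptotic in small noise, and its constants depend on the probe. It covers global minimizers, near-minimizers and, for $n$ polynomial in $1/\sigma$, locally accurate stationary points. It does not prove that AWF converges, and it does not cover regularization or early stopping. Symmetry can make $\kappa$ vanish, and we have not determined $\kappa$ for the exactly Gaussian probe and hexagonal scan of \cite{awf}. A useful next step would be an inexpensive correction to the AWF gradient that cancels the drift on exponentially large fields.

\appendix
\section*{APPENDIX}
\section{Theory for phase drift}

The probe, the geometry and $C_*$ are fixed. Limits are taken as $\sigma\to0$, with $n=n(\sigma)$. Unless stated otherwise, either noise model and either loss may be used. A \emph{near-minimizer} is an image with
\[
\cL(\hat f)\le\min\cL+o(\sigma^4N),
\]
where the tolerance is deterministic.

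\begin{theorem}[Small fields]\label{thm:small}
If $f_*$ is regular, every near-minimizer satisfies $\err(\hat f)=O_P(\sigma\sqrt{\log n}+\sigma^2n)$.
\end{theorem}

\begin{theorem}[Drift]\label{thm:drift}
Let $f_*$ be a texture, let $\kappa$ be its drift vector, and suppose that $\sigma^2n\to\Lambda\in(0,\infty]$. For a near-minimizer $\hat f$, put $v_j=e^{-i\sigma^2\kappa\cdot j}\hat f_j/f_{*,j}$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] $N^{-1}\sum_j(|v_j|-1)^2\to0$, and $N^{-1}\sum_j|v_{j+h}-v_j|^2\to0$ for every deterministic shift $h=O(\sigma^{-2})$. The second sum runs over pairs of pixels in the field.
\item[(ii)] If $\Lambda<\infty$, then $\min_\theta N^{-1}\|v-e^{i\theta}\|^2\to0$, and \eqref{eq:law} holds.
\item[(iii)] If $\Lambda=\infty$ and $\kappa\ne0$, then $\err(\hat f)\to1$.
\end{enumerate}
If $n$ is at most a fixed power of $1/\sigma$, the same holds for every stationary point of $\cL$ with $\max_kd_k(\hat f)\le c_0$. Here $c_0>0$ is independent of $n$ and $\sigma$.
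\end{theorem}

\begin{theorem}[The drift is generically nonzero]\label{thm:generic}\hfill
\begin{enumerate}
\item[(i)] Consider photon noise. For almost every probe there is $\epsilon>0$ such that every stationary ergodic specimen with $\|f_*-1\|_\infty\le\epsilon$ is regular and has $\kappa\neq0$.
\item[(ii)] Consider photon noise, and let $T$ be a multiple of $s$. For almost every probe, almost every $T\mathbb Z^2$-periodic specimen is regular and has $\kappa\ne0$.
\item[(iii)] Consider misalignment. Fix the samples of $p$ and $\nabla p$ on $W_0$, and fix a texture. Then $\kappa\ne0$ for almost every choice of the samples of $\Delta p$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Several textures]\label{cor:patch}
Let $\hat f$ minimize the amplitude loss for a uniformly bounded specimen. Suppose that on a square of windows of side $n'$, with $\sigma^4n'\to\infty$, the specimen equals a texture. Then Theorem~\ref{thm:drift}(i) holds on that square. If two such squares cover fixed fractions of the field and have different drifts, then $\inf_{q\in\mathbb R^2}\err(e^{iq\cdot j}\hat f)$ exceeds a positive constant with probability tending to one.
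\end{corollary}

\begin{corollary}[Thinning]\label{cor:jack}
For a texture with photon noise and $n=O(D)$, the error of the image \eqref{eq:jack} tends to zero in probability.
\end{corollary}

\begin{theorem}[A logarithmic dose suffices]\label{thm:log}
Under photon noise there is an estimator $\check f$, depending on $C_*$, such that $\E\,\err(\check f)^2\le C(\log n)/D$ for every regular $f_*$.
\end{theorem}

\section{Proofs}
Positive constants $c,C$ depend only on the probe, the geometry and $C_*$. We write $\E_*$ for expectation given $f_*$. Set $\lambda=0$ for the amplitude loss and $\lambda=1$ for the Poisson loss. Then
\begin{equation}\label{eq:ell}
\ell(R,b)\ge\tfrac12(R-b)^2,\qquad \tfrac12\partial_R\ell=(R-b)-\lambda\frac{(R-b)^2}{2R}.
\end{equation}
A \emph{block} $B$ is a rectangle of scan positions with both sides at least $2$ and aspect ratio at most $2$. We write $|B|$ for its number of windows and $\cL_B$ for its part of the loss.

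\subsection{A lower bound valid for all images}

A \emph{strain} is a pair $e=(\rho,a)$, where $\rho$ is a real function on pixels and $a$ is a real function on positively oriented nearest-neighbor edges. Let $\curl e$ be the circulation of $a$ around each unit square. On the pixels covered by a block,
\[
\cG:=\ker\curl=\{(\rho,\nabla\theta)\},\qquad \cG^\perp=\operatorname{range}(\curl^T).
\]
Let $|e|_k$ be the Euclidean norm of $e$ on $W_k$. Since $w>s$, every edge and every unit square lies in a window. Hence $\sum_k|e|_k^2$ is comparable to $\|e\|^2$.

For an image $f$, write $f/f_*=(1+\rho)e^{i\theta}$ with $\rho\ge-1$, taking $\theta=0$ at zeros. Its strain is $e(f)=(\rho,a)$, where $a$ is $\nabla\theta$ reduced to $(-\pi,\pi]$. The entries of $\curl e(f)$ are bounded multiples of $2\pi$, and they mark the vortices of $f/f_*$. The inequality $|\arg z|\le\pi|z-1|$ gives
\begin{equation}\label{eq:ed}
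|e(f)|_k\le C\,d_k(f).
\end{equation}
Suppose that $f^\circ$ has strain $e^\circ$ with $\|e^\circ\|_\infty\le\frac12$, and let $u=f/f^\circ$. On each edge, $|\nabla u|$ is at most $|a-a^\circ|$ plus the values of $\big||u|-1\big|$ at the two ends. This and the Poincar\'e inequality give
\begin{equation}\label{eq:gl}
\big\||u|-1\big\|^2+\|\nabla u\|^2+\frac1{|B|}\min_\theta\|u-e^{i\theta}\|^2\le C\|e(f)-e^\circ\|^2 .
\end{equation}

Fix a spanning tree of $W_0$ and translate it to each window. For any strain $e$, obtain $\theta$ on $W_k$ by summing $a$ along the tree from the corner, and put
\[
R_k(e)=\big|A_k\big(f_*(1+\rho)e^{i\theta}\big)\big|,\qquad \Phi_k(e)=\frac12\sum_\xi\ell\big(R_k(e)_\xi,b_{k,\xi}\big).
\]
Then $\cL_B(f)=2\sum_{k\in B}\Phi_k(e(f))$ for every image. By (R1), $R_k$ is smooth on a fixed neighborhood of $0$, with uniformly bounded derivatives. Let $J_k$ and $R_k''$ be its first two derivatives at $0$, and let $J=(J_k)_{k\in B}$. Differentiating the second inequality of (R2) and using \eqref{eq:ed} gives
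\begin{equation}\label{eq:coercive}
\|J_ke\|\ge c|e|_k\quad\text{if }\curl e=0\text{ on }W_k .
\end{equation}
At $e=0$ and $b_k=b_k^*$, the Hessian of $\Phi_k$ is $J_k^TJ_k$. So we can fix $\eta_0\in(0,\frac12)$ with the following property. If $\|b_k-b_k^*\|\le\eta_0$, then $\Phi_k$ is smooth on $\{|e|_k\le\eta_0\}$ and uniformly strongly convex on the curl-free part of this ball. We call $S(e)=\sum_{k\in B}\nabla\Phi_k(e)$ the \emph{stress}.

\begin{lemma}\label{lem:global}
There is $\eta_1>0$, independent of $B$, for which the following holds. Let $f^\circ$ have strain $e^\circ\in\cG$, and let $S(e^\circ)=\curl^T\phi+r$. Suppose that $\|\phi\|_\infty$, all $|e^\circ|_k$ and all $\|b_k-b_k^*\|$ are at most $\eta_1$. Then every image $f$ satisfies
\[
\cL_B(f)\ge\cL_B(f^\circ)+c\|e(f)-e^\circ\|^2-C\|r\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\cL_B(f)<\infty$. Put $e=e(f)$ and
\[
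X_k=\Phi_k(e)-\Phi_k(e^\circ)-\ip{\nabla\Phi_k(e^\circ)}{e-e^\circ}.
\]
Let $\mathcal D=\{k:|e|_k>\eta_0\}$ be the set of defective windows, and let $Z=\sum_{k\in\mathcal D}|e|_k^2$. Thus $|\mathcal D|\le CZ$.

If $k\notin\mathcal D$, then $\curl e=0$ on $W_k$. Strong convexity gives
\[
X_k\ge c|e-e^\circ|_k^2,\qquad\text{and hence}\qquad \varepsilon_k(f)^2\le C|e|_k^2\le C(X_k+\eta_1^2).
\]
If $k\in\mathcal D$, we use \eqref{eq:ell} together with $\Phi_k(e^\circ)\le C\eta_1^2$ and $\|\nabla\Phi_k(e^\circ)\|\le C\eta_1$. This gives
\[
X_k\ge c\,\varepsilon_k(f)^2-C\eta_1|e|_k^2 .
\]
Apply \eqref{eq:ed} and (R2) to each defective window and one of its horizontal neighbors. We obtain
\[
Z\le C\sum_{k\in\mathcal D}\varepsilon_k(f)^2+C\sum_{k\notin\mathcal D}X_k+C\eta_1^2Z .
\]
For small $\eta_1$, the last three displays yield
\[
\sum_kX_k\ge c\sum_{k\notin\mathcal D}X_k+cZ\ge c'\big(\|e-e^\circ\|^2+Z\big).
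\]
Finally, $\curl e$ is bounded and is supported in defective windows, so
\[
\ip{S(e^\circ)}{e-e^\circ}=\ip{\phi}{\curl e}+\ip{r}{e-e^\circ}\ge-C\eta_1Z-\|r\|\,\|e-e^\circ\| .
\]
The left sides of the last two displays add up to $\frac12(\cL_B(f)-\cL_B(f^\circ))$. Decrease $\eta_1$ if necessary and apply Young's inequality.
\end{proof}

\subsection{Expansion in the noise level}

By \eqref{eq:coercive}, for each strain $g$ there is a unique $\Gamma g\in\cG$ with $J^TJ\Gamma g-g\in\cG^\perp$. The operator $\Gamma$ is symmetric, vanishes on $\cG^\perp$, and satisfies $\|\Gamma\|\le C$. Define
\[
e_1=\Gamma J^T\nu,\qquad y=Je_1-\nu,
\]
and define the second-order stress $\tau$ by
\begin{equation}\label{eq:tau}
\ip{\tau}{g}=\sum_k\Big\langle\tfrac12R_k''[e_1,e_1]-\mu_k-\lambda\frac{y_k^2}{2b_k^*},\;J_kg\Big\rangle+\sum_k\ip{y_k}{R_k''[e_1,g]} .
\end{equation}
Let $e_2$ be any strain. If $\|b_k-b_k^*\|$ and $|\sigma e_1+\sigma^2e_2|_k$ are at most $\eta_0$ for all $k$, then \eqref{eq:noise}, \eqref{eq:ell} and Taylor's theorem give
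\begin{equation}\label{eq:expand}
S(\sigma e_1+\sigma^2e_2)=\sigma J^Ty+\sigma^2(J^TJe_2+\tau)+\sigma^3r_3 .
\end{equation}
Each entry of $r_3$ is bounded by $C\sum(1+\|\nu_k\|+|e_1|_k+|e_2|_k)^3$, summed over the windows that contain it.

Put $\tilde e_2=-\Gamma(\tau-\E_*\tau)$. By the definition of $\Gamma$, there are $\phi_1,\phi_2$ with
\begin{equation}\label{eq:stream}
J^Ty=\curl^T\phi_1,\qquad J^TJ\tilde e_2+\tau-\E_*\tau=\curl^T\phi_2 .
\end{equation}
Let $\theta_1,\theta_2$ be the functions of spatial mean zero whose gradients are the edge parts of $e_1,\tilde e_2$.

\begin{lemma}\label{lem:moments}
Condition on $f_*$ and let $q\ge2$. Every entry of $e_1$, $y$, $\tau$ and $\tilde e_2$ has $L^q$ norm at most $C_q$. Every entry of $\theta_1,\theta_2,\phi_1,\phi_2$ has $L^q$ norm at most $C_q\sqrt{\log|B|}$.
\end{lemma}

\begin{proof}
Martingale differences satisfy $\|\sum_k\Delta_k\|_{L^q}^2\le C_q\sum_k\|\Delta_k\|_{L^q}^2$ \cite{burkholder}. One application gives $\|\ip g\nu\|_{L^q}\le C_q\|g\|$. For a symmetric matrix $M$, apply it to
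\[
\Delta_k=\nu_k^TM_{kk}\nu_k-\E_*\nu_k^TM_{kk}\nu_k+2\nu_k^T\sum_{l<k}M_{kl}\nu_l,
\]
with any ordering of the windows. This gives $\|\nu^TM\nu-\E_*\nu^TM\nu\|_{L^q}\le C_q\|M\|_F$.

By \eqref{eq:tau}, $\ip\tau g$ is a constant plus $\nu^TU^TM(g)U\nu$. Here $U:\nu\mapsto(e_1|_{W_k},\nu_k)_k$ is a bounded operator, and $M(g)$ is block diagonal with $\|M(g)\|_F\le C\|g\|$. Hence $\|\ip{\tau-\E_*\tau}{g}\|_{L^q}\le C_q\|g\|$.

Bounds of this form are preserved by bounded operators, and $\E_*\tau$ has bounded entries. This proves the first claim. For the second, recovering one value of a mean-zero function from its gradient is a linear functional. Its squared norm is a diagonal entry of the Neumann Green function of the rectangle. Recovering one value of $\phi$ from $\curl^T\phi$ involves the Dirichlet Green function in the same way. In two dimensions both diagonals are $O(\log|B|)$.
\end{proof}

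\begin{proof}[Proof of Theorem~\ref{thm:small}]
Since $\err\le1$, we may assume $n\le\sigma^{-2}$. Take the whole scan as one block. Let $f^\circ=f_*(1+\sigma\rho_1)e^{i\sigma\theta_1}$, where $e_1=(\rho_1,\nabla\theta_1)$. By Lemma~\ref{lem:moments} and a union bound, Lemma~\ref{lem:global} applies with $e^\circ=\sigma e_1$ and $\phi=\sigma\phi_1$, with probability tending to one. Equation~\eqref{eq:expand} with $e_2=0$ gives $\|r\|^2=O_P(\sigma^4N)$. Hence $\|e(\hat f)-e^\circ\|^2=O_P(\sigma^4n^2)$. Now use \eqref{eq:gl} and $N^{-1}\E\|f^\circ/f_*-1\|^2\le C\sigma^2\log n$.
\end{proof}

\subsection{The drift vector}

Let $f_*$ be a texture. On the whole lattice, let $\cG_\infty$ be the space of square-summable curl-free strains, and define $\Gamma_\infty$ as before. Let the $\bar\nu_k$ be independent centered Gaussian vectors with covariances $\bar\Sigma_k$. The formula $\ip{e_1}{g}=\ip{J\Gamma_\infty g}{\bar\nu}$ defines each entry of $e_1$ as an $L^2$-convergent series. Let $\bar\tau$ be the conditional mean of \eqref{eq:tau}, computed with this $e_1$ and with $\bar\nu,\bar\mu$. It is a bounded stationary field.

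Let $\mathcal H$ be the Hilbert space of strains that are shift-covariant functions of $f_*$. The squared norm is the expected sum of squares over one $s\times s$ cell. Let $\cG_{\rm st}$ be its curl-free subspace. By \eqref{eq:coercive}, the problem
\begin{equation}\label{eq:cell}
\bar e\in\cG_{\rm st},\qquad J^TJ\bar e+\bar\tau\perp\cG_{\rm st}
\end{equation}
has a unique solution $\bar e=(\bar\rho,\bar a)$. \emph{The components of the drift vector $\kappa$ are the mean values of $\bar a$ on horizontal and on vertical edges.}

We use two standard facts \cite{jko}. First, $\cG_{\rm st}^\perp$ is the closure of the range of $\curl^T$ on stationary fields. Second, $\bar a-\kappa$ lies in the closure of the gradients of stationary fields. Indeed, a curl-free stationary field orthogonal to all such gradients has harmonic components. Summation by parts makes them constant in space, and ergodicity makes them deterministic.

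Bounded fields are dense. So for each $\delta>0$ there are bounded stationary fields $\rho_\delta,\theta_\delta,\phi_\delta$ such that $\bar e_\delta=(\rho_\delta,\kappa+\nabla\theta_\delta)$ satisfies
\begin{equation}\label{eq:approx}
\|J^TJ\bar e_\delta+\bar\tau-\curl^T\phi_\delta\|_{\mathcal H}\le\delta .
\end{equation}

\begin{lemma}\label{lem:bulk}
As $\sigma\to0$ and $|B|\to\infty$, the field $\tau$ of the block $B$ satisfies $\E\|\E_*\tau-\bar\tau\|^2=o(|B|)$.
\end{lemma}

\begin{proof}
Here we write $J_B,\Gamma_B$ for the block operators. Fix $f_*$ and a coordinate vector $\iota$, and put $g=\Gamma_\infty\iota$. The field $J^TJg-\iota$ is orthogonal to $\cG_\infty$. For any $\epsilon>0$, it is therefore within $\epsilon$ of $\curl^T\phi$ for some finitely supported $\phi$.

Suppose that $B$ contains a sufficiently large neighborhood of $\iota$. The restriction of $g$ to the block is curl-free, and $J_B^TJ_Bg-\iota$ is within $C\epsilon$ of $\curl^T\phi\in\cG^\perp$. Applying $\Gamma_B$ shows that $\Gamma_B\iota$ is within $C\epsilon$ of this restriction. Hence $J_B\Gamma_B\iota$, extended by zero, converges to $J\Gamma_\infty\iota$ in $\ell_2$ as the distance from $\iota$ to the boundary grows.

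We have $\ip{e_1}{\iota}=\ip{J_B\Gamma_B\iota}{\nu}$. So the local covariances of $(e_1,\nu)$ converge to those that define $\bar\tau$. Each entry of $\E_*\tau-\bar\tau$ is therefore uniformly bounded, and tends to zero as $\sigma\to0$ and its distance to the boundary grows. Stationarity and dominated convergence finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

Fix $\delta>0$ and put $L=\lceil\sigma^{-3}\rceil$. If the scan has at most $2L$ positions per side, take it as one block. Otherwise partition it into blocks with sides between $L$ and $2L$. In both cases the block sides tend to infinity, and $\cL=\sum_B\cL_B$.

\emph{Step 1: a comparison image on each block.} On $B$, define
\begin{align*}
e_B^\circ&=\sigma e_1+\sigma^2(\tilde e_2+\bar e_\delta)=(\rho^\circ,\nabla\theta^\circ),\\
\theta^\circ&=\sigma\theta_1+\sigma^2(\theta_2+\theta_\delta+\kappa\cdot j),\\
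\phi&=\sigma\phi_1+\sigma^2(\phi_2+\phi_\delta).
\end{align*}
Call $B$ \emph{typical} if all entries of $b-b^*$, $\rho^\circ$, $\theta^\circ-\sigma^2\kappa\cdot j$ and $\phi$ are at most $\sigma^{3/4}$ in absolute value. There are $O(\sigma^{-6})$ entries. By Lemma~\ref{lem:moments} and Markov's inequality, $B$ is atypical with probability $O(\sigma^q)$ for every $q$.

On a typical block, set $f_B^\circ=f_*(1+\rho^\circ)e^{i\theta^\circ}$. By \eqref{eq:expand} and \eqref{eq:stream}, $S(e_B^\circ)=\curl^T\phi+r_B$, where
\[
r_B=\sigma^2\big(J^TJ\bar e_\delta+\bar\tau-\curl^T\phi_\delta\big)+\sigma^2(\E_*\tau-\bar\tau)+\sigma^3r_3 .
\]
The first bracket agrees with the field in \eqref{eq:approx}, except on $O(|B|^{1/2})$ entries near the boundary, where it is bounded in terms of $\delta$. Lemmas~\ref{lem:moments} and \ref{lem:bulk} then give
\begin{equation}\label{eq:res}
\E\big[\|r_B\|^2;\ B\text{ typical}\big]\le C\sigma^4|B|\,(\delta^2+o(1)).
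\end{equation}
On an atypical block, set $f_B^\circ=f_*e^{i\sigma^2\kappa\cdot j}$ instead, and let $e_B^\circ$ be its strain.

\emph{Step 2: gluing.} At each pixel, let $f^\circ$ equal $f_B^\circ$ for one block that covers it. Then
\[
f^\circ=f_*e^{i\sigma^2\kappa\cdot j}\big(1+O(\sigma^{3/4})\big)
\]
everywhere, so its strain is uniformly $O(\sigma^{3/4})$.

Let $B$ be typical. If it is the only block, then $f^\circ=f_B^\circ$. Otherwise the two images differ on $O(L)$ windows of $B$, and on each of these both losses are $O(\sigma^{3/2})$. In both cases
\[
|\cL_B(f^\circ)-\cL_B(f_B^\circ)|\le C\sigma^{9/2}|B|.
\]
Let $B$ be atypical, and put $V_B=\sum_{k\in B}(1+\|b_k\|^3)$. Then $\cL_B(f^\circ)\le CV_B$. Since $\|A_kf\|\ge c\|f\|_{\ell_2(W_k)}$, we also have $\|e(f)-e_B^\circ\|^2\le C\cL_B(f)+CV_B$ for every $f$. By Cauchy--Schwarz, $\E[V_B;\ B\text{ atypical}]=o(\sigma^4|B|)$.

Apply Lemma~\ref{lem:global} and \eqref{eq:res} on the typical blocks, and sum over all blocks. We obtain a random variable $Y\ge0$ such that, simultaneously for all images $f$,
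\begin{equation}\label{eq:master}
\cL(f)\ge\cL(f^\circ)+c\sum_B\|e(f)-e_B^\circ\|^2-Y,\qquad \E Y\le C\sigma^4N(\delta^2+o(1)).
\end{equation}
Each norm is taken on the pixels and edges of its block.

\emph{Step 3: the local slope.} Put $u_B=\hat f/f_B^\circ$. For a near-minimizer, \eqref{eq:master} and \eqref{eq:gl} give
\begin{equation}\label{eq:u}
\sum_B\Big(\big\||u_B|-1\big\|^2+\|\nabla u_B\|^2\Big)\le CY+o(\sigma^4N).
\end{equation}
Also $v=u_B(1+O(\sigma^{3/4}))$ on each block. This proves the first limit in (i).

For the second limit, the pairs $(j,j+h)$ inside one block satisfy
\[
\sum_j|u_{B,j+h}-u_{B,j}|^2\le C|h|^2\|\nabla u_B\|^2 .
\]
The other pairs form a fraction $O(\sigma)$ of the field, so they contribute $o_P(N)$ by the first limit. For $|h|\le H\sigma^{-2}$ we conclude that
\[
\frac1N\sum_j|v_{j+h}-v_j|^2\le CH^2\frac{Y}{\sigma^4N}+o_P(1).
\]
The left side does not depend on $\delta$. Markov's inequality and $\delta\to0$ prove (i).

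If $\Lambda<\infty$, there is one block and $\sigma^4N\to\Lambda^2$. The last term on the left of \eqref{eq:gl} then gives the first claim of (ii) in the same way.

\emph{Step 4: the error.} Let $z_j=\hat f_j/f_{*,j}=v_je^{i\sigma^2\kappa\cdot j}$. By (i), $\|\hat f\|/\|f_*\|\to1$, and $z$ is asymptotically invariant in mean square under each fixed shift. In the sum $f_*^H\hat f=\sum_j|f_{*,j}|^2z_j$ we may therefore replace $|f_*|^2$ by its moving average over a fixed large square. The mean ergodic theorem then lets us replace it by a constant. By \eqref{eq:err},
\[
\err(\hat f)^2=1-\Big|\frac1N\sum_jz_j\Big|^2+o_P(1).
\]
If $\Lambda<\infty$, then $v$ is asymptotically a unimodular constant, and summing the geometric series gives \eqref{eq:law}.

If $\Lambda=\infty$ and $\kappa\ne0$, choose $h=O(\sigma^{-2})$ with $\sigma^2\kappa\cdot h\to\pi$. Since $|h|=o(n)$, shifting by $h$ changes the average of $z$ by $o_P(1)$. By (i), the shift also reverses the sign of that average, up to $o_P(1)$. So the average tends to zero, which proves (iii).

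\emph{Step 5: stationary points.} If $n$ is at most a power of $1/\sigma$, all blocks are typical with probability tending to one. The loss is then convex on the set $\{e\in\cG:\max_k|e|_k\le\eta_0\}$ of strains on the whole field, and this set contains $e(f^\circ)$. By \eqref{eq:ed}, it also contains $e(\hat f)$ when $c_0$ is small. Stationarity gives $\cL(\hat f)\le\cL(f^\circ)$, which is all that \eqref{eq:u} needs. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

\emph{Step 1: regularity.} We use the irreducibility argument of \cite{hayes}. Associate with window $k$ the polynomial $P_k(z)=\sum_{j\in W_0}p_jf_{*,sk+j}z^j$ in two variables. For $Q$ of degree at most $w-1$ in each variable, its twin $Q^\dagger$ is obtained by reflecting the coefficients through the center of $W_0$ and conjugating them. Consider three conditions.
\begin{enumerate}
\item[(a)] The vectors $p$, $f_*$ and $A_kf_*$ have no zero entry.
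\item[(b)] Each $P_k$ is irreducible and is not a multiple of $P_k^\dagger$.
\item[(c)] For $k'=k+(1,0)$, the three images with exit waves $P_k$, $P_k^\dagger$ and $P_{k'}^\dagger$ have distinct moduli at the shared pixel $sk'$.
\end{enumerate}
Since $m\ge2w-1$, the pattern $b_k^*$ determines $P_kP_k^\dagger$. By (a) and (b), any exit wave with this pattern is a unimodular multiple of $P_k$ or $P_k^\dagger$. By (c), an image that fits two adjacent patterns cannot use a twin in either.

The linearized equation is $P_kQ^\dagger+QP_k^\dagger=0$. It forces $P_k\mid Q$, and hence $Q\in i\mathbb RP_k$. This gives the second inequality of (R2). The first follows by compactness, because $\varepsilon_k(f)\ge c\|f\|_{\ell_2(W_k)}-C$. The constants are locally uniform in the probe and the specimen.

Products of two polynomials with bidegrees $(\alpha,\beta)$ and $(\alpha',\beta')$ adding up to $(w-1,w-1)$ form a variety of complex codimension at least $\alpha\beta'+\alpha'\beta$. This is positive when neither factor is constant. Polynomials proportional to their twins have real codimension $w^2-1\ge3$. So the set $\mathcal U$ where (a) and (b) hold is open, connected and of full measure. This is true among probes when $f_*=1$, and also among pairs of a probe and a $T\mathbb Z^2$-periodic specimen.

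For $f_*=1$, the three moduli in (c) are
\[
1,\qquad |p_{(w-1-s,\,w-1)}/p_{(s,0)}|,\qquad |p_{(w-1,\,w-1)}/p_{(0,0)}|.
\]
They involve four different entries of $p$. Hence (c) fails only on a proper real algebraic subset, in both settings.

\emph{Step 2: reduction to one probe.} On $\mathcal U$, the quantities $J$, $R''$ and $b^*$ are real analytic. So is $\Gamma_\infty$, which is the inverse of a coercive operator on the fixed space $\cG_\infty$. For a periodic specimen, \eqref{eq:cell} is a finite invertible linear system. Hence $\kappa$ is real analytic on $\mathcal U$.

If $f_*=1$ is perturbed by $\epsilon$ in the supremum norm, then $J$, $\Gamma_\infty$, $\bar\tau$ and $\bar e$ change by $O(\epsilon)$. To prove (i) and (ii), it is therefore enough to find one probe in $\mathcal U$ with $\kappa\neq0$ for $f_*=1$.

\emph{Step 3: a formula.} Let $f_*=1$, and let $g=(\rho_g,\nabla(j_1+\theta_g))$ minimize $\|J_0g\|^2$ over $s\mathbb Z^2$-periodic $\rho_g,\theta_g$. If $\kappa=0$, then $\bar e$ is an admissible variation of $g$, so $\ip{J_0g}{J_0\bar e}=0$. Equation~\eqref{eq:cell} then gives $\ip{\bar\tau}{g}_{\mathcal H}=0$. We will show that this quantity is unbounded on $\mathcal U$.

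Since $\bar\Sigma=I$ and $\Gamma_\infty J^TJ\Gamma_\infty=\Gamma_\infty$, the field $e_1$ has covariance $\Gamma_\infty$ and is uncorrelated with $y$. Moreover $\E y_{0,\xi}^2=1-\E(J_0e_1)_\xi^2$. Put $\omega=\overline{\sgn(A_01)}$. For $e=(\rho,\nabla\theta)$, with $\theta=0$ at the corner of $W_0$, put
\[
z'(e)=A_0(\rho+i\theta),\qquad z''(e)=A_0(2i\rho\theta-\theta^2).
\]
Then $J_0e=\re(\omega z')$ and $R_0''[e,e]=(\im(\omega z'))^2/b_0^*+\re(\omega z'')$. Substituting these and \eqref{eq:poisson} into \eqref{eq:tau} gives
\begin{equation}\label{eq:formula}
\ip{\bar\tau}{g}_{\mathcal H}=\frac12\sum_\xi\re\big(\omega_\xi z'_\xi(g)\big)\Big[\frac{\gamma_\xi}{b_{0,\xi}^*}+\E\re\big(\omega_\xi z_\xi''(e_1)\big)\Big].
\end{equation}
Here $\gamma_\xi=1+\E\big(\im(\omega_\xi z'_\xi(e_1))\big)^2$ for the amplitude loss, and $\gamma_\xi=\E|z_\xi'(e_1)|^2$ for the Poisson loss.

\emph{Step 4: a dark detector pixel.} Let $\mathcal V$ be the space of probes whose entries sum to zero on each residue class modulo $s\mathbb Z^2$. We claim that some $p^0\in\mathcal V$, with polynomial $P$, has three properties:
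\begin{itemize}
\item it has no zero entry;
\item $\zeta:=im^{-1}\sum_jj_1p_j^0\neq0$;
\item $PQ^\dagger+QP^\dagger=0$ implies $Q\in i\mathbb RP$.
\end{itemize}
Each property fails on a real algebraic subset of $\mathcal V$, so it is enough to meet each one separately. The first can be met because $w\ge2s$, so every class has several members. The other two hold for $P=2-z_1^s-z_2^s$. Indeed, this $P$ is irreducible by Eisenstein's criterion and does not divide $P^\dagger$. So $Q=PQ_1$ for a polynomial $Q_1$ that is purely imaginary on the unit torus, and such a polynomial is constant.

We have $\|J_0e\|\ge c\|\re(\overline{A_01}\,z'(e))\|$. By the third property, \eqref{eq:coercive} therefore holds uniformly for $p\in\mathcal U$ near $p^0$, even when entries of $b_0^*$ are small. So $g$ and $\Gamma_\infty$ are uniformly bounded there.

We also have $\gamma_0\ge c$ there. This is immediate for the amplitude loss. For the Poisson loss, use
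\[
\E\ip{\chi}{e_1}^2=\ip{\chi}{\Gamma_\infty\chi}\ge\frac{\ip\chi e^2}{\|Je\|^2},\qquad 0\ne e\in\cG_\infty .
\]
Take for $\chi$ the functionals $\re z_0'$ and $\im z_0'$, and for $e$ a unit change of $\rho$ at one pixel $j\in W_0$. Then $z_0'(e)=p_j/m$ is bounded away from zero.

At frequency $\xi=0$, the periodic part of $g$ enters $z'_0(g)$ only through the class sums of $p$. Hence $|z_0'(g)-\zeta|\le|\zeta|/4$ for $p\in\mathcal U$ in a small neighborhood of $p^0$. Choose $p^1$ in this neighborhood so that $A_01$ vanishes at $\xi=0$ and at no other frequency. This is possible because $p^0$ lies on the hyperplane $(A_01)_0=0$, and the other frequencies define different hyperplanes.

Since $\mathcal U$ is dense, we can let $p\to p^1$ within $\mathcal U$, with $\omega_0\to\bar\zeta/|\zeta|$. The term $\xi=0$ of \eqref{eq:formula} then tends to $+\infty$, while all other terms stay bounded. This proves (i) and (ii).

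\emph{Step 5: misalignment.} We have $\E\delta_k\delta_k^T=\frac23I$. So the second derivatives of the probe enter $\bar\mu_k$ only through
\[
\tfrac13\re\Big(\overline{\sgn(A_kf_*)}\;A_k^{\Delta p}f_*\Big),
\]
where $A_k^{\Delta p}$ is $A_k$ with probe $\Delta p$. They do not enter $\bar\Sigma_k$. Hence $\kappa$ is a real affine function of the samples of $\Delta p$.

Let $e^{\rm ramp}=(0,\nabla j_1)$. Adding $3itj_1p_j$ to those samples adds $tJ_ke^{\rm ramp}$ to $\bar\mu_k$. By \eqref{eq:tau} and \eqref{eq:cell}, it adds $te^{\rm ramp}$ to $\bar e$, and so it adds $(t,0)$ to $\kappa$. The affine function is therefore not constant, which proves (iii). \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:patch}]
Let $A$ be the stack of the $A_k$. A minimizer $f$ of the amplitude loss also minimizes $\|Af-bu\|^2$, where $u$ is a fixed vector of phases of $Af$. So $A^HAf=A^H(bu)$. The matrix $A^HA$ is diagonal and bounded below, which gives $|f_j|\le C\sum_{k:\,j\in W_k}\|b_k\|$.

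Let $B$ be the given square. Replace $\hat f$ on its pixels by a minimizer of $\cL_B$. This affects $O(n')$ windows outside $B$. By the pointwise bound, their new losses sum to $O_P(n')$. Hence
\[
\cL_B(\hat f)\le\min\cL_B+O_P(n').
\]
Since $n'=o(\sigma^4n'^2)$, the restriction of $\hat f$ is a near-minimizer with probability tending to one, and Theorem~\ref{thm:drift} applies.

For two drifts $\kappa\ne\kappa'$, choose $h=O(\sigma^{-2})$ with $\sigma^2(\kappa-\kappa')\cdot h\to\pi$. Put $z_j=ce^{iq\cdot j}\hat f_j/f_{*,j}$. We may assume that $c$ is bounded, since $|\hat f/f_*|\to1$ in mean square on both squares. There is a unimodular $\omega$ such that, in mean square, $z_{j+h}-\omega z_j\to0$ on one square and $z_{j+h}+\omega z_j\to0$ on the other. This is uniform in $q$. One of $\pm\omega$ is at distance at least $\sqrt2$ from $1$. On the corresponding square, $z$ stays a fixed mean-square distance from $1$.
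\end{proof}

For the step absorber, note that under photon noise the change $f_*\mapsto tf_*$, $t>0$, multiplies $J$ by $t$ and leaves $\bar\tau$ unchanged. It therefore divides $\kappa$ by $t^2$.

\begin{proof}[Proof of Corollary~\ref{cor:jack}]
Pass to a subsequence on which $\sigma^2n$ converges. The thinned counts are Poisson at dose $D/2$, which doubles $\sigma^2$. By Theorem~\ref{thm:drift}(ii), up to global phases and in mean square,
\[
\hat f-f_*e^{i\sigma^2\kappa\cdot j}\to0,\qquad \hat f'-f_*e^{2i\sigma^2\kappa\cdot j}\to0 .
\]
If $\sigma^2n\to0$, these limits follow from the proof of Theorem~\ref{thm:small}. Now use $|\sgn z-\sgn z_0|\le2|z-z_0|/|z_0|$ and (R1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

We estimate local phase differences with exponentially small bias, by the polynomial method of \cite{jiao,wu}. We then integrate them by least squares, as in \cite{fried}. Since $\err\le1$, we may assume $D\ge C\log n$. Split the photons at random into two independent data sets of dose $D/2$. The estimator returns the constant image if any step below is undefined.

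\emph{Pilots.} For each $k$, let $\tilde f^k$ minimize the amplitude loss of the first data set on $W_k$ and one horizontal neighbor. Fix a small $\epsilon>0$. By (R2) and Poisson tail bounds, $d_k(\tilde f^k)\le\epsilon$ for all $k$, with probability at least $1-Cn^2e^{-cD}\ge1-C/D$. Condition on such a first data set.

Write images on $W_k$, up to a global phase, as $\tilde f^ke^\psi$ with $\im\psi=0$ at the corner. The specimen corresponds to some $\psi_*^k=O(\epsilon)$. Consider the intensity map $\mathcal I(\psi)=|A_k(\tilde f^ke^\psi)|^2$ in the real coordinates of $\psi$. By (R1) and \eqref{eq:coercive}, $\mathcal I'(0)$ is uniformly injective.

Apply the holomorphic inverse function theorem to $\psi\mapsto\mathcal I'(0)^T\mathcal I(\psi)$. This gives a local left inverse $\Psi_k$ of $\mathcal I$. It is holomorphic and bounded on a polydisc of fixed radius $4r_0$ about $\mathcal I(0)$. For small $\epsilon$, the true intensities $I_*=(b_k^*)^2$ lie within $r_0$ of the center, and $\Psi_k(I_*)=\psi_*^k$.

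\emph{Removing the bias.} Let $\Pi$ be the Taylor polynomial of one component of $\Psi_k$, of degree $d=\lfloor c_1D\rfloor$ in each variable. On the polydisc of radius $2r_0$, it differs from that component by at most $C2^{-d}$. Cauchy's estimate then gives $|\partial^\alpha\Pi(I_*)|\le C\alpha!\,r_0^{-|\alpha|}$.

Replace each monomial $I^\alpha$ of $\Pi$ by the corresponding falling factorial of the second set of counts, divided by $(D/2)^{|\alpha|}$. The result is an unbiased estimator of $\Pi(I_*)$. Expansion in the orthogonal Charlier polynomials shows that its variance is
\[
\sum_{\alpha\neq0}\Big(\frac{2I_*}{D}\Big)^\alpha\frac{(\partial^\alpha\Pi(I_*))^2}{\alpha!}\le C\sum_{\alpha\ne0,\ \max_i\alpha_i\le d}\alpha!\Big(\frac CD\Big)^{|\alpha|}\le\frac{C'}D
\]
when $c_1$ is small. We obtain estimates $\hat\psi^k$ that are independent across windows, with bias $O(e^{-cD})$ and variance $O(1/D)$.

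\emph{Integration.} Assign each pixel and each edge to a window that contains it. Estimate $\log|f_*|$ by $\log|\tilde f^k|+\re\hat\psi^k$, clipped to the range allowed by (R1). Its mean squared error is $O(1/D)$.

On each edge, put
\[
\tilde a=\nabla\arg\tilde f^k,\qquad \hat a=\tilde a+\nabla\im\hat\psi^k,\qquad a_*=\tilde a+\nabla\im\psi_*^k .
\]
Then $a_*=\nabla\arg f_*$ modulo $2\pi$. Since $a_*-\tilde a=O(\epsilon)$, the integer field $\curl a_*/(2\pi)$ is found by rounding $\curl\tilde a/(2\pi)$. Choose an integer edge field $z$ with this curl. Then $a_*-2\pi z=\nabla\theta_*$ for a mean-zero $\theta_*$, and $e^{i\theta_*}$ equals $\sgn f_*$ up to a global phase.

Estimate $\theta_*$ by $\check\theta=\nabla^+(\hat a-2\pi z)$, where $\nabla^+$ is the pseudoinverse of the gradient. The eigenvalues of the grid Laplacian give $\|\nabla^+\|_F^2\le CN\log n$ and $\|\nabla^+\|\le Cn$. The covariance of $\hat a$ is at most $(C/D)I$. Hence
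\[
\frac1N\E\|\check\theta-\theta_*\|^2\le C\frac{\log n}{D}+Cn^2e^{-cD}\le C'\frac{\log n}{D}.
\]
The image $\check f$ with this phase and the estimated modulus satisfies the stated bound. \qed

\end{document}
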